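\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eopt}{\E_{\mathrm{opt}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\syn}{syn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title{The Coverage Depth Problem in DNA Storage\\ Beyond Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coverage depth problem asks how many uniformly random, noiseless reads of single symbols are needed, on average, to identify a stored codeword. Simplex and Hamming codes are optimal among linear codes. We show that, over the binary alphabet and from length 15 on, both are outperformed on every message by nonlinear codes of the same length and size. We then consider all binary codes of length $n$ and size $2^k$, as $k$ and $n-k$ tend to infinity. In units of $n/(n-k)$ reads, linear codes exceed the MDS bound by at least $1.606$. We construct, in deterministic polynomial time, efficiently decodable codes that exceed it by at most $1.333$, and we prove that no code gets below $1.31-o(1)$ for a uniformly random message. We also give a lower bound for arbitrary codes over every fixed finite field.
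\end{abstract}

\section{Introduction}
Synthetic DNA is a candidate medium for archival storage because it is dense and long-lived~\cite{church}. The data is encoded into $n$ strands, and many copies of each strand are kept in one container. A sequencer cannot ask for a particular strand: each \emph{read} returns a random one. The cost of retrieval is thus governed by the number of reads needed before the data is determined.

Minimizing the expectation of this number is the \emph{coverage depth problem}, introduced in~\cite{cover}. With $k$ information strands, MDS codes need $n(H_n-H_{n-k})$ reads, where $H_i$ is the $i$-th harmonic number, and this is optimal. Bertuzzo, Ravagnani and Yaakobi~\cite{BRY} considered fields too small for MDS codes and found closed formulas for simplex and Hamming codes. They treated further families in~\cite{BRY2}. Their conjecture that simplex codes are optimal among linear codes was proved by Gross et al.~\cite{gross} and by Kong et al.~\cite{kong}, and~\cite{gross} establishes the same for Hamming and first-order Reed--Muller codes. At constant rate, random linear codes stay within a bounded number of reads of the MDS value~\cite{wang,gross}.

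In this paper we show that, for the binary alphabet, the linear optimum can be beaten. We strictly improve on the values of~\cite{BRY} for binary simplex and Hamming codes of every length $n\ge15$. More generally, whenever $k$ and $n-k$ are both large, we construct a binary code that needs at least $0.27\,n/(n-k)$ fewer expected reads than every linear code of the same length and size, whichever message is stored. No binary code can save a further $0.023\,n/(n-k)$ reads.

The constant $1.3327\ldots$ that our codes attain is classical. It appears in the average depth of a random binary trie~\cite[Section~6.3]{knuth}, which corresponds to an unstructured random codebook. Random codebooks and random linear codes were also both evaluated for the erasure channel with stop feedback in~\cite{devassy}. Our contributions are the exact comparisons with simplex and Hamming codes, an efficient deterministic construction that works for all rates and all messages, and a nearly matching converse.

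Section~\ref{sec:problem} states the problem for arbitrary codes. Sections~\ref{sec:simplex} and~\ref{sec:hamming} deal with the simplex and Hamming parameters. Section~\ref{sec:construction} contains the general construction, and Section~\ref{sec:lower} the lower bounds.

\section{Problem Statement}\label{sec:problem}
Throughout, $q$ is a prime power, $2\le k<n$, and
\[
r=n-k,\qquad \kappa=\min\{k,r\}.
\]
An $(n,k)_q$ \emph{code} is any set $\mC\subseteq\F_q^n$ with $q^k$ elements. As in~\cite{BRY}, a strand carries one symbol, and a read reveals a position and its symbol without error. A set $S$ of positions \emph{determines} $x\in\mC$ if no other codeword agrees with $x$ on $S$.

\begin{problem}\label{prob}
A word $x\in\mC$ is stored, and positions are drawn uniformly and independently until they determine $x$. Let $\E[\mC,x]$ be the expected number of draws, and let $\E[\mC]$ be its average over $x\in\mC$. Find $(n,k)_q$ codes that make these values as small as possible.
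\end{problem}

The reader can tell from the reads when to stop, and never makes an error. If $\mC$ is linear, then $S$ determines $x$ exactly when the columns of a generator matrix indexed by $S$ have rank $k$. In this case $\E[\mC,x]=\E[\mC]$ is the quantity studied in~\cite{BRY}. Following that paper, we write $\Eopt[n,k]_q$ for the minimum of $\E[\mC]$ over \emph{linear} codes. We will use the following facts about it.

\begin{theorem}[see {\cite[Theorems~IV.1 and~VI.1]{gross}}]\label{thm:known}
For every probability distribution on $\F_q^J$ whose support spans $\F_q^J$, the expected number of independent samples needed to span $\F_q^J$ is at least
\[
\sigma_J=\sum_{i=1}^{J}\frac{1-q^{-J}}{1-q^{-i}}.
\]
The simplex code of dimension $k$, whose expectation is $\sigma_k$ by~\cite{BRY}, therefore attains $\Eopt[n,k]_q$. Every Hamming code also attains $\Eopt[n,k]_q$ for its parameters.
\end{theorem}

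\begin{notation}
We denote by $S_s$ the set of the first $s$ distinct positions drawn, by $\Lambda_s$ the list of codewords that agree with $x$ on $S_s$, and by $\tau$ the least $s$ with $|\Lambda_s|=1$. We let $\alpha(\mC,x,s)$ be the number of $s$-sets that determine $x$. The \emph{normalized gap} is
\[
\Gamma(\mC,x)=\frac rn\big(\E[\mC,x]-n(H_n-H_r)\big),
\]
and $\Gamma(\mC)$ is its average over $x$. The symbol $o(1)$ refers to $\kappa\to\infty$ with $q$ fixed, uniformly in $n$, $k$, $\mC$ and $x$.
\end{notation}

The counting formula of~\cite{gruica,BRY} does not need linearity.

\begin{proposition}\label{prop:formula}
For every code $\mC$ and every $x\in\mC$,
\[
\E[\mC,x]=\sum_{s=0}^{n-1}\frac{n\,\PP(\tau>s)}{n-s}
=nH_n-\sum_{s=0}^{n-1}\frac{\alpha(\mC,x,s)}{\binom{n-1}{s}}.
\]
In particular,
\begin{equation}\label{eq:gap}
\Gamma(\mC,x)=\sum_{t=0}^{r-1}\frac{r\,\PP(\tau>k+t)}{r-t}-\sum_{t=1}^{k}\frac{r\,\PP(\tau\le k-t)}{r+t}.
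\end{equation}
\end{proposition}
\begin{proof}
The positions first appear in a uniformly random order. This order is independent of the waiting times between new positions, and the wait after the $s$-th one has mean $n/(n-s)$. This gives the first equality. The second follows from $\PP(\tau\le s)=\alpha(\mC,x,s)/\binom ns$. Subtracting $\sum_{s<k}n/(n-s)$ gives~\eqref{eq:gap}.
\end{proof}

\section{Outperforming the Simplex Code}\label{sec:simplex}
We use the classical doubling of Hadamard matrices, with two differently ordered halves. Let $V=\F_2^{k-1}$ and let $\pi$ be an involution of $V$ fixing $0$. The $n=2^k-1$ positions are a symbol $\infty$ and the pairs $(a,b)$ with $a\in V\setminus\{0\}$ and $b\in\F_2$. The code $\mathcal S_\pi$ consists of the words $y^u$ and $z^u$, for $u\in V$, where
\begin{align*}
y^u_\infty&=0, & y^u_{(a,b)}&=a\cdot u,\\
z^u_\infty&=1, & z^u_{(a,b)}&=\pi(a)\cdot u+b.
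\end{align*}
Any two of these $2^k$ words are at distance $2^{k-1}$. When $\pi$ is the identity, $\mathcal S_\pi$ is the simplex code.

\begin{theorem}\label{thm:simplex}
For every $x\in\mathcal S_\pi$ we have
\[
\E[\mathcal S_\pi,x]=\sigma_k-\sum_{A}\frac{2^{k-1}-2^{\rk\pi(A)}}{\binom{n-1}{|A|}},
\]
where $q=2$ and $A$ runs over the spanning subsets of $V\setminus\{0\}$. If $\pi$ is not linear, which is possible for all $k\ge4$, then $\E[\mathcal S_\pi,x]<\Eopt[n,k]_2$.
\end{theorem}
\begin{proof}
Let $x=y^u$. For a set $S$ of positions, let $A(S)$ be the set of vectors $a$ that occur in its pairs. Then $S$ determines $x$ if and only if $A(S)$ spans $V$ and no $z^v$ agrees with $x$ on $S$. The number $\beta_s$ of $s$-sets with the first property does not depend on $\pi$.

Suppose that some $z^v$ agrees with $x$ on $S$. Then $\infty\notin S$, and each $a\in A(S)$ occurs in just one pair $(a,b_a)$, namely the one with $b_a=a\cdot u+\pi(a)\cdot v$. For a fixed $A=A(S)$, varying $v$ produces exactly $2^{\rk\pi(A)}$ such sets. Hence
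\[
\alpha(\mathcal S_\pi,x,s)=\beta_s-\sum_{A\text{ spanning},\ |A|=s}2^{\rk\pi(A)}.
\]
For $x=z^u$ the roles of $a$ and $\pi(a)$ are exchanged, and the count is the same because $\pi=\pi^{-1}$. Comparing with the identity map in Proposition~\ref{prop:formula} gives the formula.

All terms of the sum in the statement are nonnegative. If they all vanish, then the preimage of a hyperplane never spans $V$, so by its cardinality it is a hyperplane. Taking intersections, $\pi$ maps two-dimensional subspaces to subspaces, and thus it is linear. Theorem~\ref{thm:known} now gives the strict inequality. Finally, if $|V|\ge8$, a transposition of two nonzero vectors is not linear, since its $|V|-2$ fixed points do not form a subspace.
\end{proof}

\begin{example}\label{ex:simplex}
Let $k=4$, identify $V$ with $\F_8$, and let $\pi(a)=a^6$, which is inversion on $\F_8^*$. The polynomial $X^2+X+1$ has no root in $\F_8$, so $\pi(a+b)\ne\pi(a)+\pi(b)$ for distinct nonzero $a,b$. Thus seven sets $A$ contribute, each with $4/\binom{14}{3}$. The expectation drops from the linear optimum $291/56\approx5.196$ to $291/56-1/13\approx5.120$.
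\end{example}

\section{Outperforming the Hamming Code}\label{sec:hamming}
Let $V=\F_2^{r-1}$ and $n=2^r-1$. For a binary vector $u$ indexed by a subset of $V$, put $\syn(u)=\sum_a u_a a$. Given a permutation $\pi$ of $V$, let $\mathcal H_\pi$ be the set of pairs $(u,w)\in\F_2^{V\setminus\{0\}}\times\F_2^V$ such that $w$ has even weight and
\[
\syn(w)=\pi(\syn(u)).
\]
These are perfect $(n,n-r)_2$ codes, due to Solov'eva~\cite{soloveva} and Phelps~\cite{phelps}. The identity permutation gives the Hamming code. The comparison rests on the fact that, among point sets of a given size, a subspace is the hardest to avoid.

\begin{lemma}\label{lem:avoid}
Let $r\ge4$, let $U\le V$, and let $Y\subseteq V\setminus\{0\}$ have size $|U|-1$. For a uniformly random $j$-dimensional subspace $W\le V$,
\[
\PP(W\cap Y=\emptyset)\ge\PP(W\cap U=\{0\}).
\]
The inequality is strict if $j=2$, $|Y|=3$, and $Y\cup\{0\}$ is not a subspace.
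\end{lemma}
\begin{proof}
Generate $W$ through a random flag $W_0<\dots<W_j=W$. If $W_i$ misses $Y$, then $W_{i+1}$ misses $Y$ with probability
\[
1-\frac{|\overline Y|}{|V/W_i|-1}\ge\max\Big\{0,\,1-\frac{|Y|}{|V/W_i|-1}\Big\},
\]
where $\overline Y$ is the image of $Y$ in $V/W_i$. For $Y=U\setminus\{0\}$ we have $|\overline Y|=|Y|$, and equality holds. Multiplying over $i$ proves the inequality.

In the last case, take distinct $y,y'\in Y$. With positive probability $W_1=\{0,y+y'\}$. This space misses $Y$ and gives $|\overline Y|=2<3\le|V/W_1|-1$, so the bound for $i=1$ is strict.
\end{proof}

\begin{theorem}\label{thm:hamming}
Let $r\ge4$ and let $\pi$ be any permutation of $V$ that is not affine. For every $x\in\mathcal H_\pi$,
\[
\E[\mathcal H_\pi,x]<\Eopt[n,n-r]_2.
\]
\end{theorem}
\begin{proof}
Let $x=(u,w)$ and define $\rho(a)=\pi(\syn(u)+a)+\pi(\syn(u))$. This permutation fixes $0$ and is not linear. Let $E_1\subseteq V\setminus\{0\}$ and $E_2\subseteq V$ be the unread positions in the two halves. Another codeword is consistent with the reads if and only if there is a nonzero pair $(u',w')$, supported on $(E_1,E_2)$, with $w'$ of even weight and $\syn(w')=\rho(\syn(u'))$.

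Let $U$ be the span of $E_1$, and let $W$ be the space of sums of an even number of elements of $E_2$. Distinguishing whether $\syn(u')$ vanishes, we see that $x$ is determined exactly when $E_1$ is linearly independent, $E_2$ is affinely independent, and
\[
W\cap\rho(U\setminus\{0\})=\emptyset.
\]
For the Hamming code, the last condition reads $W\cap U=\{0\}$.

Fix an independent set $E_1$, and let $E_2$ be uniform among the affinely independent sets of a given size. By invariance under $\mathrm{GL}(V)$, the space $W$ is uniform among the subspaces of its dimension. By Lemma~\ref{lem:avoid}, $\alpha(\mathcal H_\pi,x,s)$ is at least the corresponding number for the Hamming code, for every $s$. Since $\rho$ is not linear, some two-dimensional $U$ has an image that is not a subspace. The case $|E_1|=2$, $|E_2|=3$ then gives a strict inequality for $s=n-5$. We conclude by Proposition~\ref{prop:formula} and Theorem~\ref{thm:known}.
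\end{proof}

\begin{example}
Let $r=4$ and take $\pi$ as in Example~\ref{ex:simplex}. It is quadratic over $\F_2$, so $\rho(a+b)+\rho(a)+\rho(b)=\pi(a+b)+\pi(a)+\pi(b)$ for every $x$. Only the case $|E_1|=2$, $|E_2|=3$ differs from the Hamming code. Each of the $21$ sets $E_1$ admits one space $W$, hence $8$ sets $E_2$. The expectation drops by $168/\binom{14}{10}=24/143$, from about $20.350$ to about $20.183$.
\end{example}

\section{A Construction for All Rates}\label{sec:construction}
We now turn to arbitrary $n$ and $k$. Let
\[
\theta=\sum_{t\ge0}\big(1-e^{-2^{-t}}\big)-\sum_{t\ge1}e^{-2^t}=1.3327\ldots
\]

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $n$ and $k$ with $\kappa$ larger than an absolute constant, constructs in time polynomial in $n$ an $(n,k)_2$ code $\mC$ with
\[
\E[\mC,x]\le n(H_n-H_{n-k})+\big(\theta+o(1)\big)\frac{n}{n-k}
\]
for every $x\in\mC$. Encoding takes $O(n\log n)$ operations. Given the symbols in any set of positions, $O(n^{1.19})$ operations suffice to decide whether they determine the codeword and, if so, to find it.
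\end{theorem}

We first build a linear code with a linear labelling, such that the words of each label vanish on a random set about as often as those of a random code. We then keep only the words whose label lies in a simple nonlinear set. The first step is an iterated generalized concatenation~\cite{blokh}. Its analysis is in the spirit of the first-moment computations for random inner codes~\cite{thommesen} and of the sums over cuts for random tensor networks~\cite{hayden}.

\begin{definition}
Let $m$ be even. A \textbf{labelled code} of type $(\ell,k',m)$ is a linear code $\mA\subseteq\F_2^\ell$ of dimension $k'+m/2$, together with a surjective linear map $\varphi:\mA\to\F_2^m$. Let $N_S(v)$ be the number of $c\in\mA$ that vanish on $S$ and have $\varphi(c)=v$. For a random set $S$ of fixed size $s$, the labelled code is \textbf{$\eta$-flat for $S$} if, for all $v\in\F_2^m$,
\[
e^{-\eta}\le\frac{\E[N_S(v)]}{\one[v=0]+2^{k'-m/2-s}}\le e^{\eta}.
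\]
\end{definition}

Short flat codes can be found by a search.

\begin{lemma}\label{lem:leaf}
Let $m\ge4$ be even and $d=\min\{k',\ell-k'\}\ge50m$. In deterministic time polynomial in $\ell$ and $2^d$, one can find a labelled code of type $(\ell,k',m)$ that is $2^{-m}$-flat for a uniform $s$-set, for all $s$ with $|s-k'|\le m/2$.
\end{lemma}
\begin{proof}
Suppose first that $d=k'$. Put $k_0=d-m/2$ and $\mu=2^{k_0-s}$. For a binary $(k_0+m)\times\ell$ matrix $G$ and $v\in\F_2^m$, define
\[
X_{s,v}=\sum_{u\in\F_2^{k_0},\ (u,v)\ne0}\PP_S\big((u,v)G\text{ vanishes on }S\big).
\]
If $G$ is uniform, distinct nonzero messages give independent uniform words. So $\E[X_{s,v}]\ge\mu(1-2^{-k_0})$ and
\[
\E[X_{s,v}^2]\le\mu^2\big(1+2^{-k_0}\E[2^{|S\cap S'|}]\big),
\]
where $S'$ is an independent copy of $S$. Summing $\PP(T\subseteq S')$ over $T\subseteq S$, and using $s\le1.01d$ and $\ell\ge2d$, we get
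\[
\E[2^{|S\cap S'|}]\le(1+s/\ell)^s\le1.505^{1.01d}\le2^{0.6d}.
\]

We now draw $G$ from the small-bias space of~\cite{aghp} instead. Let $N$ be the number of entries of $G$, and let $\F_{2^a}$ be the smallest binary field with $2^a\ge N2^{3d}$. The entries are $\mathrm{Tr}(yz^i)$, $0\le i<N$, for uniform $y,z\in\F_{2^a}$. A nonzero linear form $f$ in the entries satisfies
\[
\E[(-1)^{f(G)}]=\PP\Big(\sum_i f_iz^i=0\Big)\in[0,2^{-3d}].
\]
Averaging over the forms that vanish on a linear space of matrices, we see that the probability of that space exceeds its uniform probability by an amount in $[0,2^{-3d}]$. Hence $\E[X_{s,v}]$ does not decrease, and $\E[X_{s,v}^2]$ grows by at most $2^{2k_0-3d}$. As $k_0\ge0.99d$ and $d\ge200$,
\begin{align*}
\E[(X_{s,v}/\mu-1)^2]&\le2^{-0.39d}+2^{1-k_0}+2^{2s-3d}\\
&\le2^{-0.38d}\le2^{-19m}.
\end{align*}
There are at most $2^{2m}$ pairs $(s,v)$. So, with probability at least $1-2^{-11m}$, all of them satisfy $|X_{s,v}/\mu-1|\le2^{-3m}$. The rows of $G$ are dependent with probability at most $2^{1.01d}(2^{-2d}+2^{-3d})<1/2$. Thus some pair $(y,z)$ gives a full-rank matrix satisfying all the estimates. We find it by trying every pair, since a word of weight $w$ vanishes on $S$ with probability $\binom{\ell-w}{s}/\binom{\ell}{s}$. Let $\mA$ be the row space of $G$ and $\varphi((u,v)G)=v$. Then
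\begin{equation}\label{eq:leaf}
\big|\E[N_S(v)]-\one[v=0]-\mu\big|\le2^{-3m}\mu,
\end{equation}
which implies the required flatness.

If $d=\ell-k'$, construct $(\mA,\varphi)$ of type $(\ell,d,m)$ as above. Let $\mA^*=(\ker\varphi)^\perp$, and define $\varphi^*(y)$ by $y\cdot c=\varphi^*(y)\cdot\varphi(c)$ for all $c\in\mA$. Then $\ker\varphi^*=\mA^\perp$, so $(\mA^*,\varphi^*)$ has type $(\ell,k',m)$. By orthogonality of characters, its counting function satisfies
\[
N^*_{S^{\mathsf c}}(u)=2^{s-k_0-m}\sum_{v}(-1)^{u\cdot v}N_S(v).
\]
By~\eqref{eq:leaf}, the expectation is within $2^{-3m}$ of $\one[u=0]+2^{s-k_0-m}$. Since $s-k_0-m=k'-m/2-|S^{\mathsf c}|\ge-m$, this code is $2^{-m}$-flat for $S^{\mathsf c}$.
\end{proof}

Next we combine nine labelled codes $(\mA_i,\varphi_i)$ of types $(\ell_i,k_i,m)$, where $4\mid m$. View $\F_2^m$ as a vector space over $\F_{16}$, and fix distinct $\xi_1,\dots,\xi_9\in\F_{16}$. The \emph{merged code} consists of the words $(c_1,\dots,c_9)\in\mA_1\times\dots\times\mA_9$ for which there is a polynomial $f=f_0+\dots+f_5X^5$, with coefficients in $\F_2^m$, such that
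\[
\varphi_i(c_i)=f(\xi_i)\quad\text{for }1\le i\le9.
\]
This $f$ is unique, and we label the word by $(f_3,f_4,f_5)$. The dimension is $\sum_i(k_i-m/2)+6m$, so the type is $(\sum_i\ell_i,\sum_ik_i,3m)$.

\begin{lemma}\label{lem:merge}
Let $S^{(1)},\dots,S^{(9)}$ be independent random sets of sizes $s_i$, where $|s_i-k_i|\le m/20$. If each $(\mA_i,\varphi_i)$ is $\eta$-flat for $S^{(i)}$, then the merged code is $(9\eta+2^{9-m/4})$-flat for their union $S$.
\end{lemma}
\begin{proof}
Put $\rho_i=s_i-k_i+m/2\in[0.45m,0.55m]$. By independence, $\E[N_S(v)]$ is within a factor $e^{\pm9\eta}$ of
\[
\sum_f\prod_{i=1}^9\big(\one[f(\xi_i)=0]+2^{-\rho_i}\big)=\sum_{Z}n_Z\,2^{-\sum_{i\notin Z}\rho_i}.
\]
Here $f$ runs over the polynomials with label $v$, the set $Z$ runs over the subsets of $\{1,\dots,9\}$, and $n_Z$ counts those $f$ with $f(\xi_i)=0$ for all $i\in Z$.

The empty set contributes $Q=2^{\sum_ik_i-3m/2-|S|}$ and the full set contributes $\one[v=0]$. These are the two terms in the definition of flatness. If $1\le|Z|\le3$, then $n_Z=2^{(3-|Z|)m}$, and the term is at most $2^{-0.45m}Q$. If $|Z|\in\{4,5\}$, then $n_Z\le1$, and the term is at most $2^{-3m+2.75m}Q$. If $6\le|Z|\le8$, then $n_Z=\one[v=0]$, and the term is at most $2^{-0.45m}\one[v=0]$. Together these terms are at most $2^{9-m/4}(\one[v=0]+Q)$.
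\end{proof}

We can now define the code. Set
\[
m=4\lceil10^7\ln\kappa\rceil,\qquad T=\lceil5\log_2\kappa\rceil,
\]
and let $B=9^h$ be the power of $9$ with $51m\le\kappa/B<459m$. For $1\le i\le B$ put $k_i=\lfloor ik/B\rfloor-\lfloor(i-1)k/B\rfloor$, and define $r_i$ from $r$ in the same way. Then $50m\le\min\{k_i,r_i\}\le460m$. Lemma~\ref{lem:leaf} therefore provides labelled codes of types $(k_i+r_i,k_i,m)$ in time polynomial in $n$. We place them, in order, at the leaves of a complete $9$-ary tree and merge upwards. The root carries a labelled code $(\mA,\varphi)$ of type $(n,k,M)$, where $M=3^hm$.

Let $b=\lfloor\log_2\log_2\kappa\rfloor-2$ and $L=2^b$. Write $\F_2^M=\F_2^L\times\F_2^{M/2-b}\times\F_2^{M/2+b-L}$, and for $P\subseteq\F_2^L$ let
\[
\mA[P]=\varphi^{-1}\big(P\times\F_2^{M/2-b}\times\{0\}\big).
\]
With $e_1,\dots,e_L$ the standard basis of $\F_2^L$, define
\[
\mC=\mA[\{e_1,\dots,e_L\}],\quad\mC_0=\mA[\{0\}],\quad\mC_1=\mA[\F_2^L].
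\]
The linear codes $\mC_0$ and $\mC_1$ have dimensions $k-b$ and $k-b+L$. The code $\mC$ is a union of $L$ cosets of $\mC_0$, so $|\mC|=2^k$. The only nonlinear step of the encoder replaces $b$ message bits by a unit vector.

A node $\nu$ of height $j$ carries a code of type $(k_\nu+r_\nu,k_\nu,m_\nu)$, where $k_\nu$ and $r_\nu$ are sums over its leaves and $m_\nu=3^jm$. For a set $S$ of positions, let $s_\nu$ be the number of its elements below $\nu$. We call $(s_\nu)_\nu$ the \emph{profile} of $S$. A profile is \emph{regular} if $|s_\nu-k_\nu|\le m_\nu/20$ for all $\nu$, and \emph{typical} if $|s_\nu-k_\nu|\le m_\nu/25$ for all $\nu$. Adding up to two positions to a set with a typical profile gives a regular profile.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item If $|s-k|\le T$, a uniform $s$-set has a typical profile with probability at least $1-\kappa^{-5}$.
\item Let $S$ be uniform among the sets with a given regular profile. Let $0\in Y\subseteq\F_2^M$ and $\mu=2^{-|S|}|\varphi^{-1}(Y)|$. The expected number of nonzero words of $\varphi^{-1}(Y)$ that vanish on $S$ is $\mu+O(\kappa^{-5}(1+\mu))$.
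\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ have height $j$. Its leaves are consecutive, so $k_\nu$ and $r_\nu$ are within $1$ of $9^jk/B$ and $9^jr/B$. Hence
\[
\Big|k_\nu-\frac kn(k_\nu+r_\nu)\Big|=\frac{|rk_\nu-kr_\nu|}{n}\le1,
\]
and $|\E[s_\nu]-k_\nu|\le T+1\le m/50$. Let $X=s_\nu$ if $k\le r$, and $X=k_\nu+r_\nu-s_\nu$ otherwise. Then $X$ is hypergeometric with mean at most $460\cdot9^jm$. Such a variable satisfies
\[
\PP(|X-\E[X]|\ge u)\le2e^{-u^2/(2\E[X]+u)}
\]
by~\cite[Theorem~2.10]{jlr}. For $u=3^jm/50$ this is at most $2e^{-m/(2500\cdot921)}\le\kappa^{-6}$. There are at most $\kappa$ nodes, which proves the first part.

Given the profile, the parts of $S$ in different leaves are independent and uniform. By Lemmas~\ref{lem:leaf} and~\ref{lem:merge}, the root code is $\eta$-flat for $S$ with $\eta\le9^h(2^{-m}+2^{6-m/4})\le\kappa^{-5}$. Sum over $v\in Y$ and remove the zero word.
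\end{proof}

\begin{lemma}\label{lem:limit}
For every fixed integer $t$ and every $x\in\mC$,
\[
\PP(\tau\le k+t)=e^{-2^{-t}}+o(1).
\]
\end{lemma}
\begin{proof}
Let $S=S_{k-2b}$. By Lemma~\ref{lem:profile}, we may condition on a typical profile of $S$. Let $D_0\le D_1$ be the spaces of words of $\mC_0$ and $\mC_1$ that vanish on $S$.

The number $|D_0|$ is a power of two, it is at least $2^b$, and its expectation is at most $2^b+2$. So $|D_0|=2^b$ with probability at least $1-2^{1-b}$. In that case $\mC_0$ projects onto $\F_2^S$, and each of its cosets contains a word vanishing on $S$. For fixed $i$, the $L-1$ vectors $e_l-e_i$ with $l\ne i$ are independent. Therefore
\begin{equation}\label{eq:list}
\Lambda_{k-2b}-x=D_0\cup(v_1+D_0)\cup\dots\cup(v_{L-1}+D_0),
\end{equation}
where $v_1,\dots,v_{L-1}\in D_1$ are independent modulo $D_0$.

We next show that a new position gives an almost uniform linear form on $D_1$. For $c\in D_1$, let $\beta(c)$ be the average of $(-1)^{c_i}$ over the $r+2b$ positions $i\notin S$. Let $Z(R)$ be the number of nonzero words of $\mC_1$ that vanish on $R$. For distinct $i,i'\notin S$,
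\begin{multline*}
\sum_{c\in D_1\setminus\{0\}}(-1)^{c_i+c_{i'}}=Z(S)+4Z(S\cup\{i,i'\})\\
-2Z(S\cup\{i\})-2Z(S\cup\{i'\}).
\end{multline*}
Choose $i\ne i'$ uniformly, and condition on the leaves that contain them. Each of the four sets is then uniform with a regular profile. By Lemma~\ref{lem:profile} the main terms cancel, and the expectation is $O(\kappa^{-5}2^{b+L})$. The diagonal terms $i=i'$ contribute $Z(S)/(r+2b)$ to $\sum_{c\ne0}\beta(c)^2$. Thus
\[
\E\Big[\sum_{c\in D_1\setminus\{0\}}\beta(c)^2\Big]=O(2^{b+L}/\kappa)=O(\kappa^{-2/3}).
\]
The numbers $\beta(c)$ are the Fourier coefficients of the distribution of the form $c\mapsto c_i$, for uniform $i\notin S$. By Parseval's identity and Cauchy--Schwarz, this distribution has expected total variation distance $O(\kappa^{-1/3})$ from the uniform one.

The next $2b+t$ distinct positions can be coupled with independent ones, except with probability $O(b^2/\kappa)$. So, up to an error $o(1)$, they define a uniformly random linear map $F:D_1\to\F_2^{2b+t}$. By~\eqref{eq:list}, $x$ is then determined if and only if $F$ is injective on $D_0$ and no $F(v_l)$ lies in $F(D_0)$. This has probability
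\[
\big(1-2^{-b-t}\big)^{2^b-1}\prod_{i=0}^{b-1}\big(1-2^{i-2b-t}\big),
\]
which tends to $e^{-2^{-t}}$ as $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:profile} with $Y=\varphi(\mC)-\varphi(x)$, so that $\varphi^{-1}(Y)=\mC-x$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\PP(\tau>k+t)\le2^{-t}+O(\kappa^{-5})\quad\text{for }0\le t\le T.
\end{equation}
In particular, $p=\PP(\tau>k+T)=O(\kappa^{-5})$.

We claim that the terms with $t\ge T$ in the first sum of~\eqref{eq:gap} add up to $o(1)$. If $r\le k$, they add up to at most $prH_r\le p\kappa^2$. If $k<r$, let $E'$ be the expected number of reads until $x$ is determined or $k+T$ distinct positions have been seen. Then $E'\le(k+T)n/(r-T)=O(\kappa)$. Discarding these reads and starting again cannot help, so $\E[\mC,x]\le E'+p\,\E[\mC,x]$. The terms in question add up to $\frac rn(\E[\mC,x]-E')=O(p\kappa)$, and the claim follows.

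By~\eqref{eq:tail}, Lemma~\ref{lem:limit} and dominated convergence, the first sum in~\eqref{eq:gap} is $\sum_{t\ge0}(1-e^{-2^{-t}})+o(1)$. The second sum has nonnegative terms, so by Lemma~\ref{lem:limit} it is at least $\sum_{t\ge1}e^{-2^t}-o(1)$. Hence $\Gamma(\mC,x)\le\theta+o(1)$.

To encode, use $M/2$ message bits to choose the root label. At each internal node, take $f_0,f_1,f_2$ from the message and pass the values $f(\xi_i)$ to the children, in $O(m_\nu)$ operations. At each leaf, message bits select a word with the given label. A leaf code and its labelling are described either by $O(m)$ generators or by $O(m)$ linear forms, so this takes $O((k_i+r_i)m)$ operations. The total is $O(n\log n)$.

To decode, we proceed as in nested dissection~\cite{george}. From the leaves upwards, we compute the affine space of labels of the words consistent with the reads, and the dimension of the space of words of label zero that vanish on the read positions. The leaves cost $O(nm^2)$ in total. An internal node requires the solution of binary linear systems of size $O(m_\nu)$ in the coefficients of $f$, which costs $O(m_\nu^{2.376})$~\cite{imh,cw}. The sum of these costs is $O(M^{2.376})$, and $M=O(\sqrt{n\log n})$. Intersecting the affine space at the root with the $L=O(\log n)$ affine spaces that form $\varphi(\mC)$ gives the number of consistent codewords. If this number is one, back substitution yields the codeword. The total is $O(n^{1.19})$.
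\end{proof}

\section{Lower Bounds and Comparisons}\label{sec:lower}
In this section $q$ is again any fixed prime power. We start with linear codes. Let
\[
c_q=\sum_{i\ge1}\frac1{q^i-1},\qquad c_2=1.6066\ldots
\]
This is the limiting gap of simplex codes found in~\cite{BRY}. The following consequence of Theorem~\ref{thm:known} uses the quotient argument of~\cite[Section~V]{gross}.

\begin{proposition}\label{prop:linear}
Every linear $(n,k)_q$ code has $\Gamma(\mC)\ge c_q-o(1)$.
\end{proposition}
\begin{proof}
Fix $J\le k$. Reaching rank $k-J$ takes at least $n(H_n-H_{r+J})\ge n(H_n-H_r)-Jn/r$ reads on average. At that moment, at most $r+J$ columns lie outside the span. By Theorem~\ref{thm:known}, applied to the quotient, an average of at least $\sigma_J$ draws of such columns is still needed. Each takes at least $n/(r+J)$ reads on average. So $\Gamma(\mC)\ge r\sigma_J/(r+J)-J$. Let $\kappa\to\infty$ and then $J\to\infty$, noting that $\sigma_J-J\to c_q$.
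\end{proof}

For arbitrary codes we prove the following.

\begin{theorem}\label{thm:lower}
Every $(n,k)_2$ code satisfies $\Gamma(\mC)\ge1.31-o(1)$. For fixed $q$, every $(n,k)_q$ code satisfies $\Gamma(\mC)\ge d_q-o(1)$, where
\[
d_q=\frac{q\ln q-q+1}{(q-1)^2\ln q}.
\]
\end{theorem}

From now on, $x$ is uniform in $\mC$. Given the first $s$ positions and their symbols, $x$ is then uniform in $\Lambda_s$. For $A\subseteq\mC$, let $p_s(A)$ be the fraction of positions outside $S_s$ in which all words of $A$ agree. We call $A$ \emph{$\delta$-spread} at time $s$ if $|A|\ge2$ and $p_s(A)<q^{1-|A|}-\delta$. Such words are easier to tell apart than random words. The key point is that no code can arrange for its short lists to contain them.

\begin{lemma}\label{lem:spread}
For all $\delta,\varepsilon\in(0,1)$ and every integer $L\ge2$, there is $N$ such that the following holds. For every $q$-ary code and every $s$ with $N\le s\le n-N$, the probability that $|\Lambda_s|\le L$ and $\Lambda_s$ contains a $\delta$-spread set is at most $\varepsilon$.
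\end{lemma}
\begin{proof}
Let $K=L/\varepsilon$, choose $u$ with $L^2K^L(1-\delta)^u\le\varepsilon$, and let $N\ge2u/\delta$. Condition on $S_{s-u}$ and on $D=\Lambda_{s-u}$. The next $u$ positions split $D$ into at most $q^u$ cells, and $\Lambda_s$ is the cell of a uniform element of $D$. If $|D|>Kq^u$, then $\PP(|\Lambda_s|\le L)\le Lq^u/|D|\le\varepsilon$.

Suppose that $|D|\le Kq^u$. If a set $A$ of size $a$ lies in one cell and is $\delta$-spread at time $s$, then
\[
p_{s-u}(A)\le p_s(A)+\frac{u}{n-s}\le q^{1-a}-\frac\delta2\le q^{1-a}(1-\delta).
\]
A fixed set $A$ lies in one cell with probability at most $p_{s-u}(A)^u$. Each such set accounts for at most one cell, and a cell of size at most $L$ contains $x$ with probability at most $L/|D|$. So the probability in question is at most
\[
\frac{L}{|D|}\sum_{a=2}^L|D|^aq^{(1-a)u}(1-\delta)^u\le L^2K^L(1-\delta)^u\le\varepsilon.\qedhere
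\]
\end{proof}

We use this lemma through a potential function on list sizes.

\begin{proposition}\label{prop:potential}
Let $c>0$, and let $g$ satisfy $g(0)=g(1)=0$ and
\begin{equation}\label{eq:growth}
c(j-1)\le g(j)-j\log_qj\le cj\quad\text{for }j\ge2.
\end{equation}
Let $\mu_j,\nu_j\ge0$, with $j\mu_j$ bounded and only finitely many $\nu_j$ nonzero. Suppose that for all nonnegative integers $j_1,\dots,j_q$ with sum $j\ge2$,
\begin{align}
j+\sum_ig(j_i)-g(j)\ge{}&\mu_j\Big(q\sum_ij_i^2-j^2-(q-1)j\Big)\notag\\
&+\nu_j\big(q^{j-1}\one[\max\nolimits_ij_i=j]-1\big).\label{eq:step}
\end{align}
Then every $(n,k)_q$ code has $\Gamma(\mC)\ge c-o(1)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:gap}, $\Gamma(\mC)\ge\E[\tau]-k$, so we may assume that $\E[\tau]-k\le c$. The code has at most $q^s$ projections on $S_s$, which gives
\begin{equation}\label{eq:count}
\PP(\tau\le s)\le\E[1/|\Lambda_s|]\le q^{s-k}.
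\end{equation}
Hence $\E[\max\{k-\tau,0\}]\le1$, and $\PP(\tau>k+J)\le(c+1)/J$ for every $J\ge1$.

Put $\Psi_s=g(|\Lambda_s|)/|\Lambda_s|$. Condition on $S_s$ and on a list $\Lambda_s$ of size $j\ge2$. The next position splits the list into parts of sizes $j_1,\dots,j_q$, and $x$ lies in the $i$-th part with probability $j_i/j$. Average~\eqref{eq:step} over this position and divide by $j$. The conditional expectation of $1+\Psi_{s+1}-\Psi_s$ is then at least
\[
\frac{\mu_j}{j}\sum_{y\ne y'}\big(q\,p_s(\{y,y'\})-1\big)+\frac{\nu_j}{j}\big(q^{j-1}p_s(\Lambda_s)-1\big),
\]
where the sum runs over ordered pairs in $\Lambda_s$. This sum is at least $-(q-1)j$, because $q\sum_ij_i^2\ge j^2$. So, for a constant $K$ depending only on $q$ and the multipliers, the displayed expression is always at least $-K/j$. It is also at least $-K\delta$ when $\Lambda_s$ contains no $\delta$-spread set.

Fix $J$. Apply Lemma~\ref{lem:spread} with $L$ arbitrarily large and $\delta,\varepsilon$ arbitrarily small. As $\Psi_s=\Psi_{s+1}=0$ when $\tau\le s$, we obtain
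\[
\PP(\tau>s)\ge\E[\Psi_s]-\E[\Psi_{s+1}]-o(1)\quad\text{for }|s-k|\le J.
\]
For $s\ge k+J$ we use instead
\[
\PP(\tau>s)\ge\E[\log_q|\Lambda_s|]-\E[\log_q|\Lambda_{s+1}|],
\]
which holds because a symbol has $q$-ary entropy at most $1$. For $s<k-J$ we use~\eqref{eq:count}. Summing over $s$, with $|\Lambda_n|=1$, gives
\begin{align*}
\E[\tau]\ge{}&k-J-q^{-J}+\E[\Psi_{k-J}]\\
&-\E[\Psi_{k+J}-\log_q|\Lambda_{k+J}|]-o(1).
\end{align*}
By~\eqref{eq:growth},~\eqref{eq:count} and Jensen's inequality, $\E[\Psi_{k-J}]\ge J+c-cq^{-J}$. By~\eqref{eq:growth}, the last expectation is at most $c\,\PP(\tau>k+J)$. Thus
\[
\E[\tau]-k\ge c-(c+1)(q^{-J}+c/J)-o(1),
\]
and we let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For general $q$, take $c=d_q$, $\mu_j=d_q/j$, $\nu_j=0$, and $g(j)=j\log_qj+d_q(j-1)$ for $j\ge1$. The function
\[
\frac{z\ln z-z+1}{(z-1)^2}=\int_0^1\frac{(1-t)\,dt}{1+t(z-1)}
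\]
is decreasing, so it is at least $d_q\ln q$ on $[0,q]$. Applying this to the numbers $z=qj_i/j$ and summing, we get
\[
j+\sum_ij_i\log_q\frac{j_i}{j}\ge\frac{d_q}{j}\Big(q\sum_ij_i^2-j^2\Big).
\]
At most $q$ parts are nonempty, and~\eqref{eq:step} follows.

For $q=2$, take $c=1.31$. With parts $i$ and $j-i$, condition~\eqref{eq:step} for $i=0$ reads
\begin{equation}\label{eq:zero}
\mu_j\,j(j-1)+\nu_j(2^{j-1}-1)\le j.
\end{equation}
For $1\le i\le j/2$ it reads $g(j)\le R_j(i)$, where
\[
R_j(i)=j+\nu_j+g(i)+g(j-i)-\mu_j\big((j-2i)^2-j\big).
\]
Let $\lambda=1/(2\ln2)$ and $f(j)=j\log_2j+1.31j-\lambda$, with $f(0)=-\lambda$. For $2\le j\le9$, we define $g(j)$, $\mu_j$ and $\nu_j$ by Table~\ref{tab}. These values satisfy~\eqref{eq:zero} and $g(j)\le R_j(i)$. They also satisfy $f(j)\le g(j)\le f(j)+\lambda$, which implies~\eqref{eq:growth}.

\begin{table}[ht]
\centering
\caption{The potential for short lists. The column $f(j)$ is rounded up, and all other entries are exact.}\label{tab}
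\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|ccc|l}
$j$&$f(j)$&$g(j)$&$\mu_j$&$\nu_j$&$R_j(1),R_j(2),\dots$\\\hline
2&3.90&4&0&2&4\\
3&7.97&8&0&1&8\\
4&12.52&12.57&0&0.57&12.57, 12.57\\
5&17.44&17.52&0.07&0.24&17.53, 17.52\\
6&22.65&22.67&0.095&0.1&22.67, 22.86, 22.67\\
7&28.11&28.13&0.085&0.05&28.19, 28.40, 28.13\\
8&33.76&33.78&0.08&0&33.89, 34.03, 33.84, 33.78\\
9&39.60&39.65&0.07&0&39.98, 40.01, 39.67, 39.65
\end{tabular}
\end{table}

For $j\ge10$, let $g(j)=f(j)$, $\mu_j=\lambda/j$ and $\nu_j=0$, so that~\eqref{eq:growth} holds. With $z=1-2i/j$, the power series of the binary entropy function gives
\begin{multline*}
j+f(i)+f(j-i)-f(j)\\
=\mu_j\big((j-2i)^2-j\big)+\lambda j\sum_{l\ge2}\frac{z^{2l}}{l(2l-1)}.
\end{multline*}
We have $g\ge f$ everywhere except at $1$, so~\eqref{eq:step} holds for $0\le i\le j/2$ with $i\ne1$. For $i=1$ we lose $f(1)-g(1)=1.31-\lambda<0.59$. In that case $z\ge0.8$, so the last term is at least
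\[
10\lambda\big(0.8^4/6+0.8^6/15\big)>0.61,
\]
which covers the loss. Both bounds now follow from Proposition~\ref{prop:potential}.
\end{proof}

Since $c_2-\theta>0.27$ and $\theta-1.31<0.023$, we obtain the comparison announced in the introduction.

\begin{corollary}
Let $\kappa$ be sufficiently large and let $\mC$ be the code of Theorem~\ref{thm:main}. For every $x\in\mC$ and every $(n,k)_2$ code $\mC'$, linear or not,
\begin{align*}
\E[\mC,x]&\le\Eopt[n,k]_2-0.27\,n/r,\\
\E[\mC,x]&\le\E[\mC']+0.023\,n/r.
\end{align*}
\end{corollary}

\begin{remark}
For the parameters of binary Hamming codes with $r$ large, the saving is at least $0.27(2^r-1)/r$ reads, which is unbounded. On the other hand, $d_q/c_q\to1$ as $q\to\infty$. So, if we let $k\to\infty$ and then $q\to\infty$, nonlinear codes can remove only a vanishing fraction of the gap of the $q$-ary simplex code.
\end{remark}

\section{Conclusions and Future Work}
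We showed that binary simplex and Hamming codes of length at least 15 are not optimal for the coverage depth problem once nonlinear codes are allowed. As $k$ and $n-k$ grow, the best normalized gap of a binary code lies between $1.31-o(1)$ and $\theta+o(1)$, while linear codes cannot go below $c_2-o(1)$.

We have not determined the exact constant, and we conjecture that it is $\theta$. We also do not know whether nonlinear codes can improve on $c_q$ for some $q\ge3$. The construction of Section~\ref{sec:construction} is asymptotic: its threshold on $\kappa$ and the degree of its construction time are very large, and a practical version would be of interest. Finally, our gains concern the model with one symbol per strand. A binary linear code keeps its expectation when it is applied to each bit of a longer strand, but a nonlinear code in general does not.

\end{document}
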